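# A Short Proof of Invariance for Backup Control Barrier Functions with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backup control barrier functions certify a state by predicting a safe trajectory from it into an invariant terminal set. Uzun and Daş enlarge this set by adjoining finitely many linked balls to a compact base set. For continuously differentiable dynamics, and under their certification conditions on the base set and the balls, they prove that the union is invariant under the backup controller and that its states reach the base set in bounded time. They also prove that their safety filter, with locally Lipschitz gains, keeps its operating set invariant. We give simpler, self-contained proofs of both theorems with unchanged hypotheses and conclusions. The first rests on one inequality on a sphere: a trajectory can leave a ball only at a point of the next set in its chain. For the second, we show that the sign of the operating margin never decreases, which gives invariance and positivity of the margin together. Continuity of the filter and global existence of solutions are obtained, as in the original theorem, where the margin is positive.

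## I. Introduction

A controller with bounded inputs can guarantee safety only on states from which a safe continuation exists. Control barrier functions (CBFs) enforce the invariance of a set of such states [1], and backup CBFs (bCBFs) describe one implicitly [2], [3]. It consists of the states that a fixed backup controller steers safely into a terminal set within a given horizon.

Uzun and Daş [4] enlarge the terminal set online by storing chains of balls that lead to a base set. Their main result has two parts. Theorem 1 of [4] states that the enlarged set is invariant under the backup controller and bounds the time to reach the base set. Theorem 3 of [4] gives the closed loop guarantees of the resulting safety filter. To our knowledge, the proofs in [4] are the only earlier ones. They write the union as a superlevel set of a maximum of functions and use three lemmas: a comparison principle for such maxima, an inequality for nested balls, and a derivative estimate with explicit constants on a collar around the zero level.

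Related invariance results do not directly cover this setting. Unions of safe sets, each with its own CBF, are treated in [5], whereas a stored ball need not be invariant by itself. Sets with infinitely many smooth constraints are treated in [6] through Nagumo's theorem for locally Lipschitz closed loops, whereas the filter of [4] is only known to be continuous, and only at positive margin. The tools we use are classical. Invariance can be tested at exit points [7], nonsmooth barrier functions can be differentiated almost everywhere along trajectories [8], and their signs can be controlled by scalar comparison [9].

In this paper, we reprove both theorems under the assumptions of [4], which are recalled in Sections II–IV. The contributions are the following.

1. We prove invariance of the enlarged terminal set by a last exit argument. A point of the union outside the base set lies in some ball but not in that ball's successor, and a three-line computation shows that the trajectory cannot leave the ball there. The maximum function, its comparison principle, the nesting inequality and the collar estimate all drop out.
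2. We prove that the sign of the operating margin is nondecreasing along every Lipschitz trajectory whose input satisfies the filter constraints. This one statement replaces the shifted and exponentially weighted comparisons in [4, Appendix D], with their auxiliary levels and rates.

We retain several ingredients of [4] and identify them where they occur. The existence of links along a given backup trajectory [4, Theorem 2] is an independent result that we neither use nor reprove. Beyond calculus for Lipschitz functions of one variable and basic properties of flows, we use only Peano's existence theorem.

Section II fixes the setting. Section III treats the terminal set, Section IV the safety filter, and Section V online growth. Section VI concludes, and the Appendix contains the remaining proofs.

## II. Preliminaries

*Notation:* Fix $\mathbf P=\mathbf P^\top\succ0$, and put $\langle x,y\rangle\triangleq x^\top\mathbf Py$ and $\|x\|\triangleq\langle x,x\rangle^{1/2}$ on $\mathbb R^n$. Distances and closed balls $B(c,r)$ refer to this norm. Gradients are row vectors, $s^+\triangleq\max\{s,0\}$, and $\operatorname{sgn}$ takes the values $-1,0,1$, with $\operatorname{sgn}0=0$.

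All standing assumptions and definitions are those of [4]. The system is

$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathcal U,\tag{1}$$

with $f$ and $g$ of class $C^1$ and $\mathcal U\subset\mathbb R^m$ a compact convex polytope.

### A. Safety Functions

Functions $h_1,\dots,h_{n_h}$ of class $C^1$ define the safe set $\mathcal C_{\rm S}\triangleq\{x:\min_ih_i(x)\ge0\}$. They are assumed to satisfy

$$\operatorname{int}\mathcal C_{\rm S}=\{x:\min_ih_i(x)>0\}.\tag{2}$$

They need not be CBFs.

### B. Backup Control Barrier Functions

Let $\mathbf k_{\rm b}:\mathbb R^n\to\mathcal U$ be a $C^1$ *backup controller* such that $f_{\rm b}\triangleq f+g\mathbf k_{\rm b}$ has at most linear growth. The flow $\varphi(t,x)$ of $f_{\rm b}$ is then defined and $C^1$ on $\mathbb R\times\mathbb R^n$. Write $\Phi\triangleq\partial\varphi/\partial x$. The derivative of $\varphi(\tau,\varphi(s,x))=\varphi(\tau+s,x)$ at $s=0$ reads

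$$\Phi(\tau,x)f_{\rm b}(x)=f_{\rm b}(\varphi(\tau,x)).\tag{3}$$

We use Grönwall's inequality in the following form.

**Lemma 1.** *Let $w:[t_0,t_1]\to\mathbb R$ be Lipschitz, and let $C\ge0$ and $\varepsilon>0$. If $\dot w\ge-C|w|$ almost everywhere on $\{|w|<\varepsilon\}$, then $\operatorname{sgn}w$ is nondecreasing.*

*Proof.* As $\dot w$ is bounded, we may enlarge $C$ so that $\dot w+C|w|\ge0$ almost everywhere. The Lipschitz function $w(t)\exp\bigl(C\int_{t_0}^t\operatorname{sgn}w\bigr)$ then has a nonnegative derivative almost everywhere. It is therefore nondecreasing, and it has the sign of $w$. ∎

**Definition 1.** A *base set* is a nonempty compact set $S_0=\{b_0\ge0\}\subseteq\mathcal C_{\rm S}$, where $b_0:\mathbb R^n\to\mathbb R$ is $C^1$, $\operatorname{int}S_0=\{b_0>0\}$, and, for some $\varepsilon_0>0$ and $\lambda_0\ge0$,

$$\nabla b_0(x)f_{\rm b}(x)\ge-\lambda_0|b_0(x)|\qquad\text{whenever }|b_0(x)|<\varepsilon_0.\tag{4}$$

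Lemma 1 with $w(t)=b_0(\varphi(t,x))$ shows that $S_0$ is forward invariant under $\varphi$.

**Definition 2.** Fix a horizon $T>0$. The *operating set* of a closed set $\mathcal R\subseteq\mathcal C_{\rm S}$ is

$$\mathcal O_T(\mathcal R)\triangleq\{x:\varphi(T,x)\in\mathcal R,\ \varphi([0,T],x)\subseteq\mathcal C_{\rm S}\}.\tag{5}$$

This set is closed, lies in $\mathcal C_{\rm S}$, and is monotone in $\mathcal R$. It is compact when $\mathcal R$ is, since it lies in $\varphi(-T,\mathcal R)$.

## III. Certified Terminal Sets

We recall the stored families of [4], derive one inequality from their certificates, and deduce invariance.

### A. Links and Certificates

A *family* has $n_{\rm link}\ge0$ *links*. Link $k$ is a list of balls $S_a=B(c_a,R_a)$ with $R_a>0$, indexed by $a=(k,0),\dots,(k,N_k)$, where $N_k\ge1$. The finite set $\mathcal A$ consists of these indices and the index $0$ of the base set. Each $a\ne0$ has a *successor* $p(a)$ and a *duration* $\vartheta_a$:

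- A *flow step* $a=(k,l)$, $l<N_k$, has $p(a)=(k,l+1)$ and $\vartheta_a>0$.
- A *dock* $a=(k,N_k)$ has $\vartheta_a=0$, and $p(a)$ is either $0$ or an index in a link $k'<k$. If $p(a)=0$, it is a *base dock*.

Every chain $a,p(a),p(p(a)),\dots$ thus ends at $0$. The sum of its durations is the *chain time* $T_{\rm ch}(a)$, with $T_{\rm ch}(0)=0$. The *certified region* is $\mathcal R_{\mathcal A}\triangleq\bigcup_{a\in\mathcal A}S_a$.

**Definition 3.** A *ball family* is a family with the following properties.

*Safety:* $S_a\subseteq\mathcal C_{\rm S}$ for all $a$.

*Arrival:* $\varphi(\vartheta_a,S_a)\subseteq S_{p(a)}$ at each flow step.

*Exposure:* At each flow step, put $d_a\triangleq c_{p(a)}-c_a$ and $E_a\triangleq\|d_a-\vartheta_af_{\rm b}(c_a)\|$. There are $\mu_a\in\mathbb R$ and $\eta_a>0$ with

$$R_{p(a)}^2\ge(1+2\mu_a\vartheta_a)R_a^2+\|d_a\|^2+2R_aE_a,\tag{6}$$

$$\langle x-c_a,f_{\rm b}(x)-f_{\rm b}(c_a)\rangle\le\mu_a\|x-c_a\|^2\qquad\text{if }\|x-c_a\|<R_a+\eta_a.\tag{7}$$

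*Docks:* $S_a\subseteq S_{p(a)}$ at each dock with $p(a)\neq0$. At each base dock there is $\eta_a>0$ with

$$R_a^2-\|x-c_a\|^2\le R_ab_0(x)\qquad\text{if }\|x-c_a\|<R_a+\eta_a.\tag{8}$$

*Horizon:* The durations within each link sum to at most $T$.

By (8), a base dock lies in $S_0$. Hence every dock lies in its successor. We write $\mathcal A\preceq_{\rm app}\mathcal A'$, and call $\mathcal A'$ an *append extension*, if $\mathcal A'$ is a ball family obtained by adding links after those of $\mathcal A$, which are left unchanged.

**Lemma 2.** *If $a$ is a flow step of a ball family and $\|x-c_a\|=R_a$, then*

$$2\vartheta_a\langle x-c_a,f_{\rm b}(x)\rangle\le R_{p(a)}^2-\|x-c_{p(a)}\|^2.\tag{9}$$

*Proof.* Put $e=x-c_a$. Using (7), Cauchy–Schwarz and (6) in turn,

$$\begin{aligned}2\vartheta_a\langle e,f_{\rm b}(x)\rangle&\le2\mu_a\vartheta_aR_a^2+2\langle e,\vartheta_af_{\rm b}(c_a)\rangle\\&\le2\mu_a\vartheta_aR_a^2+2R_aE_a+2\langle e,d_a\rangle\\&\le R_{p(a)}^2-R_a^2-\|d_a\|^2+2\langle e,d_a\rangle=R_{p(a)}^2-\|e-d_a\|^2.\end{aligned}$$

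Finally, $e-d_a=x-c_{p(a)}$. ∎

This computation is the boundary case of the one in [4, Appendix A], and [4] remarks that exposure rules out outward flow outside the interior of the successor. What we exploit is that, outside the closed successor, (9) makes the flow point *strictly* inward. A strict inequality excludes an exit without any estimate off the sphere.

### B. Invariance by Last Exit

**Theorem 1** ([4, Theorem 1])**.** *For the system (1), let $S_0$ be a base set and $\mathcal A$ a ball family with $n_{\rm link}$ links.*

1. *The region $\mathcal R_{\mathcal A}$ is nonempty, compact, contained in $\mathcal C_{\rm S}$ and forward invariant under $\mathbf k_{\rm b}$. In particular, $\mathcal R_{\mathcal A}\subseteq\mathcal O_T(\mathcal R_{\mathcal A})$.*
2. *For each $a\in\mathcal A$, we have $T_{\rm ch}(a)\le n_{\rm link}T$, and $\varphi(t,S_a)\subseteq S_0$ for all $t\ge T_{\rm ch}(a)$.*
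3. *If $\mathcal A\preceq_{\rm app}\mathcal A'$, then $\mathcal R_{\mathcal A}\subseteq\mathcal R_{\mathcal A'}$ and $\mathcal O_T(\mathcal R_{\mathcal A})\subseteq\mathcal O_T(\mathcal R_{\mathcal A'})$.*

*Proof.* See Appendix A. ∎

The exposure condition enters this paper only through Lemma 2. All our results therefore remain true if (7) is required only on the sphere $\|x-c_a\|=R_a$. We next turn to the filter built on $\mathcal R_{\mathcal A}$.

## IV. Continuous-Time Safety Filter

The filter of [4] is expressed through the functions

$$\beta_0\triangleq b_0,\qquad\beta_a(x)\triangleq\frac{R_a^2-\|x-c_a\|^2}{R_a}\quad(a\ne0),\qquad H_{\mathcal A}\triangleq\max_{a\in\mathcal A}\beta_a.$$

Thus $\mathcal R_{\mathcal A}=\{H_{\mathcal A}\ge0\}$. An index $a$ is *active* at $x$ if $\beta_a(x)=H_{\mathcal A}(x)$. With $x_\tau\triangleq\varphi(\tau,x)$, the *operating margin* is

$$m_{\mathcal A}(x)\triangleq\min\Bigl\{H_{\mathcal A}(x_T),\ \min_{i,\ \tau\in[0,T]}h_i(x_\tau)\Bigr\}.\tag{10}$$

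It is continuous, and $\mathcal O_T(\mathcal R_{\mathcal A})=\{m_{\mathcal A}\ge0\}$.

Let the gains $\alpha_0,\alpha_1,\dots,\alpha_{n_h},\alpha_{\rm b}$ be locally Lipschitz, strictly increasing and zero at zero. Put $\widehat\alpha_0\triangleq\alpha_0$ and $\widehat\alpha_a(\zeta)\triangleq\alpha_{\rm b}(R_a\zeta)/R_a$ for $a\ne0$. Let $\rho:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ be continuous with $\rho(0)=0$. The set $K_{\mathcal A}(x)$ consists of those $u\in\mathcal U$ for which $v=g(x)(u-\mathbf k_{\rm b}(x))$ satisfies

$$\nabla h_i(x_\tau)\Phi(\tau,x)v\ge-\alpha_i\bigl(h_i(x_\tau)^+\bigr)\qquad\forall i,\ \forall\tau\in[0,T],\tag{11}$$

$$\nabla\beta_a(x_T)\Phi(T,x)v\ge-\widehat\alpha_a\bigl(H_{\mathcal A}(x_T)^+\bigr)-\rho\bigl(H_{\mathcal A}(x_T)-\beta_a(x_T)\bigr)\qquad\forall a\in\mathcal A.\tag{12}$$

Given a continuous nominal controller $\mathbf k_{\rm p}:\mathbb R_{\ge0}\times\mathbb R^n\to\mathbb R^m$ and $\mathbf W_{\rm Q}=\mathbf W_{\rm Q}^\top\succ0$, the *safety filter* is

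$$\mathbf k^\star_{\mathcal A}(t,x)\triangleq\operatorname*{arg\,min}_{u\in K_{\mathcal A}(x)}J(t,x,u),\qquad J(t,x,u)\triangleq(u-\mathbf k_{\rm p}(t,x))^\top\mathbf W_{\rm Q}(u-\mathbf k_{\rm p}(t,x)).\tag{13}$$

The set $K_{\mathcal A}(x)$ is compact and convex. It contains $\mathbf k_{\rm b}(x)$ because the right sides of (11) and (12) are nonpositive. Hence the minimizer exists and is unique at every $(t,x)$. Solutions of the closed loop

$$\dot x=f(x)+g(x)\mathbf k^\star_{\mathcal A}(t,x)\tag{14}$$

are $C^1$ curves, considered forward from an initial time $t_0\ge0$.

The next lemma is a qualitative counterpart of [4, Lemma 3]. We keep from [4] the passage to an active successor and the inequality for nested balls, which we reprove. The collar computation is replaced by Lemma 2 and Lipschitz continuity.

**Lemma 3.** *Let $S_0$ be a base set, $\mathcal A$ a ball family and $Q\subset\mathbb R^n$ compact. There is $C\ge0$ such that every $x\in Q$ has an active index $a$ with*

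$$\nabla\beta_a(x)f_{\rm b}(x)\ge-C|\beta_a(x)|.\tag{15}$$

*Proof.* See Appendix B. ∎

With this bound, one monotonicity statement covers both zero and positive margins.

**Lemma 4.** *Let $S_0$ be a base set and $\mathcal A$ a ball family. Let $x:[t_0,t_1]\to\mathbb R^n$ be Lipschitz and satisfy (1) with $u(t)\in K_{\mathcal A}(x(t))$ for almost every $t$. Then $\operatorname{sgn}m_{\mathcal A}(x(t))$ is nondecreasing.*

*Proof.* See Appendix C. ∎

**Theorem 2** ([4, Theorem 3])**.** *For the system (1) with the filter (13), let $S_0$ be a base set and $\mathcal A$ a ball family.*

1. *Every solution of (14) that starts in $\mathcal O_T(\mathcal R_{\mathcal A})\subseteq\mathcal C_{\rm S}$ stays in $\mathcal O_T(\mathcal R_{\mathcal A})$.*
2. *If $x$ solves (14) on a bounded interval $[t_0,t_1)$ and $m_{\mathcal A}(x(t_0))>0$, then $\inf_{[t_0,t_1)}m_{\mathcal A}(x(t))>0$.*
3. *The filter $\mathbf k^\star_{\mathcal A}$ is continuous at each $(t,x)$ with $m_{\mathcal A}(x)>0$.*
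4. *From each initial state of positive margin a solution exists, and all maximal solutions are defined on $[t_0,\infty)$.*

*Proof.* See Appendix D. ∎

Theorem 2 concerns a fixed family. It remains to let the family grow.

## V. Online Growth

An *append path* consists of ball families $\mathcal A_0\preceq_{\rm app}\mathcal A_1\preceq_{\rm app}\cdots$ and times $0\le t_0<t_1<\cdots$, with finitely many in any bounded interval. Put $\mathcal A(t)\triangleq\mathcal A_j$ on $[t_j,t_{j+1})$, where $t_{j+1}=\infty$ if $t_j$ is the last time. A *solution along the path* is a continuous curve starting at time $t_0$ that solves (14) for $\mathcal A_j$ on the part of its domain in $[t_j,t_{j+1})$, for each $j$. The online guarantee follows by the same induction as in [4].

**Corollary 1** ([4, Corollary 1])**.** *Let $S_0$ be a base set and fix an append path. A solution starting in $\mathcal O_T(\mathcal R_{\mathcal A_0})$ satisfies $x(t)\in\mathcal O_T(\mathcal R_{\mathcal A(t)})\subseteq\mathcal C_{\rm S}$ on its domain. From an initial state with $m_{\mathcal A_0}>0$, solutions exist, they satisfy $m_{\mathcal A(t)}(x(t))>0$, and the maximal ones are defined on $[t_0,\infty)$.*

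*Proof.* See Appendix E. ∎

## VI. Conclusion

For the ball families of [4], invariance of the certified region reduces to an inequality on each sphere and a last exit argument. The same inequality, with Lipschitz continuity and the dock conditions, shows that the filter never lowers the sign of the operating margin. Unlike the estimates in [4], our argument tracks no explicit decay rates, and the theorems require none. As in [4], nothing is asserted about the existence of solutions from states of zero margin.

## Appendix

### A. Proof of Theorem 1

*Claim 1.* The region $\mathcal R_{\mathcal A}$ is a finite union of nonempty compact subsets of $\mathcal C_{\rm S}$. Suppose a backup trajectory starts in it and lies outside it at a time $t_1>0$. Let $t_*<t_1$ be the last time in $[0,t_1]$ at which the trajectory is in $\mathcal R_{\mathcal A}$, and let $x$ be its state at that time.

Since $S_0$ is invariant, $x\notin S_0$. Take a ball containing $x$. Its successor chain ends at $0$, so some index $a$ on the chain has

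$$x\in S_a\setminus S_{p(a)}.$$

Docks lie in their successors, so $a$ is a flow step. The squared distance from the trajectory to $c_a$ is at most $R_a^2$ at $t_*$ and exceeds $R_a^2$ on $(t_*,t_1]$. Hence $\|x-c_a\|=R_a$ and $\langle x-c_a,f_{\rm b}(x)\rangle\ge0$. Now (9) gives $x\in S_{p(a)}$, a contradiction. Thus $\mathcal R_{\mathcal A}$ is invariant, and (5) gives $\mathcal R_{\mathcal A}\subseteq\mathcal O_T(\mathcal R_{\mathcal A})$.

*Claim 2.* The inclusion $\varphi(\vartheta_a,S_a)\subseteq S_{p(a)}$ holds at flow steps and at docks. Composing along the chain gives $\varphi(T_{\rm ch}(a),S_a)\subseteq S_0$, and invariance of $S_0$ covers later times. A chain passes through each link at most once, so $T_{\rm ch}(a)\le n_{\rm link}T$.

*Claim 3.* An append extension only adds sets to the union, and $\mathcal O_T$ is monotone. ∎

### B. Proof of Lemma 3

Put $D_a\triangleq\nabla\beta_a\,f_{\rm b}$, and let $M$ bound all $|D_a|$ on $Q$. Factoring the difference of squares in $\beta_a$ gives

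$$|\beta_a(x)|\ge\bigl|R_a-\|x-c_a\|\bigr|=\operatorname{dist}(x,\partial S_a)\qquad(a\ne0).\tag{16}$$

Given $x\in Q$, start at an active index and pass to the successor as long as it is active. We stop at an active $a$ with either $a=0$ or $\beta_{p(a)}(x)<\beta_a(x)$. As $\mathcal A$ is finite, it suffices to obtain (15) with a constant depending only on $a$ and $Q$.

*Base set.* If $a=0$, then (4) gives (15) with $C=\max\{\lambda_0,M/\varepsilon_0\}$.

*Base dock.* Here $b_0(x)<\beta_a(x)$, so (8) and (16) give $|\beta_a(x)|\ge\eta_a$. Take $C=M/\eta_a$.

*Other dock.* This case cannot occur. Indeed, $S_a\subseteq S_{p(a)}$ gives $\delta\triangleq R_{p(a)}-R_a\ge\|c_{p(a)}-c_a\|$. With $s=\|x-c_a\|$, the triangle and Cauchy–Schwarz inequalities yield

$$\|x-c_{p(a)}\|^2\le(s+\delta)^2\le(R_a+\delta)(s^2/R_a+\delta).$$

Dividing by $R_{p(a)}=R_a+\delta$ gives $\beta_{p(a)}(x)\ge\beta_a(x)$.

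*Flow step.* The right side of (9) minus its left side is the $C^1$ function $G=R_{p(a)}\beta_{p(a)}+\vartheta_aR_aD_a$, which is nonnegative on $\partial S_a$. Let $L$ be a Lipschitz constant of $G$ on a ball containing $Q\cup S_a$. By (16), $G(x)\ge-L|\beta_a(x)|$. Since $\beta_{p(a)}(x)<|\beta_a(x)|$, we conclude that

$$\vartheta_aR_aD_a(x)\ge-(L+R_{p(a)})|\beta_a(x)|.\qquad∎$$

### C. Proof of Lemma 4

Put $\sigma\triangleq\operatorname{sgn}m_{\mathcal A}(x(t_0))$. The hypothesis passes to subintervals, and the minimum in (10) is attained. It therefore suffices to show that every term in (10) has sign at least $\sigma$ at $x(t_1)$. Write $\dot x=f_{\rm b}(x)+v$, where $v$ satisfies (11) and (12) almost everywhere.

*Terminal term.* The functions $y(t)\triangleq\varphi(T,x(t))$ and $w\triangleq H_{\mathcal A}\circ y$ are Lipschitz. At almost every $t\in(t_0,t_1)$ both are differentiable, and $\dot y=f_{\rm b}(y)+\Phi(T,x)v$ by (3). At such a time, take the active index $a$ at $y(t)$ given by Lemma 3 for $Q=y([t_0,t_1])$. The nonnegative function $w-\beta_a\circ y$ vanishes at $t$, so its derivative vanishes there. By (15), (12) and $\rho(0)=0$,

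$$\dot w=\nabla\beta_a(y)\dot y\ge-C|w|-\widehat\alpha_a(w^+).$$

The finitely many gains are Lipschitz near zero and vanish there, so Lemma 1 gives $\operatorname{sgn}w\ge\sigma$ on $[t_0,t_1]$.

Moreover, $\{H_{\mathcal A}\ge0\}\subseteq\mathcal C_{\rm S}$, so the open set $\{H_{\mathcal A}>0\}$ lies in $\operatorname{int}\mathcal C_{\rm S}$. By (2),

$$\operatorname{sgn}h_i(y(t))\ge\operatorname{sgn}w(t)\ge\sigma\qquad\text{for all }i\text{ and }t\in[t_0,t_1].\tag{17}$$

*Rollout terms.* Fix $i$ and $\tau\in[0,T]$. As in [3] and [4], we follow the prediction for a fixed absolute time, here $s\triangleq t_1+\tau$:

$$q(t)\triangleq\varphi(s-t,x(t)),\qquad t'\le t\le t_1,\qquad t'\triangleq\max\{t_0,s-T\}.$$

On this interval $s-t\in[0,T]$, and (3) gives $\dot q=\Phi(s-t,x)v$ almost everywhere. Thus (11) reads $\frac{d}{dt}h_i(q)\ge-\alpha_i(h_i(q)^+)$, and Lemma 1 gives

$$\operatorname{sgn}h_i(\varphi(\tau,x(t_1)))=\operatorname{sgn}h_i(q(t_1))\ge\operatorname{sgn}h_i(q(t')).$$

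If $t'=t_0$, then $h_i(q(t'))\ge m_{\mathcal A}(x(t_0))$ by (10). Otherwise $q(t')=y(t')$, and (17) applies. In both cases the last sign is at least $\sigma$. ∎

### D. Proof of Theorem 2

*Claim 1.* A solution is Lipschitz on compact intervals, so Lemma 4 applies.

*Claim 2.* By Claim 1, the solution stays in the compact set $\mathcal O_T(\mathcal R_{\mathcal A})$. As $\mathcal U$ is bounded, so is $\dot x$, and $x$ has a Lipschitz extension to $[t_0,t_1]$. By Lemma 4, the continuous function $m_{\mathcal A}\circ x$ is positive on this compact interval. Its minimum is therefore positive.

*Claim 3.* This is the standard strict feasibility argument (cf. [4], [6]). Let $\chi(x,u)$ be the least value of left side minus right side over all constraints (11) and (12). The constraints have a compact index set, so $\chi$ is continuous. It is concave in $u$, and $\chi(x,\mathbf k_{\rm b}(x))>0$ when $m_{\mathcal A}(x)>0$.

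Let $(t_j,x_j)\to(t,x)$ with $m_{\mathcal A}(x)>0$, and suppose that $u_j\triangleq\mathbf k^\star_{\mathcal A}(t_j,x_j)$ tends to $\bar u$ along a subsequence. Continuity of $\chi$ gives $\bar u\in K_{\mathcal A}(x)$. For $\theta\in(0,1]$, the input

$$u^\theta\triangleq(1-\theta)\mathbf k^\star_{\mathcal A}(t,x)+\theta\,\mathbf k_{\rm b}(x)\in\mathcal U$$

has $\chi(x,u^\theta)>0$. For large $j$ it is therefore feasible at $x_j$, and $J(t_j,x_j,u_j)\le J(t_j,x_j,u^\theta)$. Letting $j\to\infty$ and then $\theta\to0$ shows that $\bar u$ is the minimizer at $(t,x)$. Since $\mathcal U$ is compact, the whole sequence $u_j$ converges to $\mathbf k^\star_{\mathcal A}(t,x)$.

*Claim 4.* The set $\{m_{\mathcal A}>0\}$ is open, and the right side of (14) is continuous on $\mathbb R_{\ge0}\times\{m_{\mathcal A}>0\}$. Peano's theorem gives a local $C^1$ solution from each point there. Suppose a solution with positive initial margin has a domain with finite right endpoint $t_1$. The proof of Claim 2 gives a limit $x(t_1)$ of positive margin, and $\dot x(t)$ tends to the right side of (14) at $(t_1,x(t_1))$. A local solution from that point extends $x$ as a $C^1$ solution, so $x$ is not maximal. ∎

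### E. Proof of Corollary 1

Adding balls cannot decrease $H_{\mathcal A}$, so $m_{\mathcal A_{j+1}}\ge m_{\mathcal A_j}$. By Claims 1 and 2 of Theorem 2 and continuity, each of the properties $m_{\mathcal A_j}(x)\ge0$ and $m_{\mathcal A_j}(x)>0$ passes from $t_j$ to all times of the domain in $[t_j,t_{j+1}]$. Induction on $j$ proves invariance and positivity.

Given a positive initial margin, Claim 4 of Theorem 2 supplies a solution on each successive interval, and it extends any partial solution across the rest of its interval. The update times do not accumulate, so concatenation gives a solution on $[t_0,\infty)$ that extends any given one. ∎

## References

[1] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, no. 8, pp. 3861–3876, 2017.

[2] T. Gurriet, M. Mote, A. Singletary, P. Nilsson, E. Feron, and A. D. Ames, "A scalable safety critical control framework for nonlinear systems," *IEEE Access*, vol. 8, pp. 187249–187275, 2020.

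[3] Y. Chen, M. Jankovic, M. Santillo, and A. D. Ames, "Backup control barrier functions: Formulation and comparative study," in *Proc. IEEE Conf. Decision and Control*, 2021. arXiv:2104.11332.

[4] M. Y. Uzun and E. Daş, "Backup control barrier functions with memory for online set expansion," arXiv:2610.05381, 2026.

[5] P. Ong, D. E. J. van Wijk, M. de Sa, J. W. Burdick, and A. D. Ames, "SafeSpace: Aggregating safe sets from backup control barrier functions under input constraints," arXiv:2604.03536, 2026.

[6] M. H. Cohen, P. Ong, P. Mestres, and A. D. Ames, "Safety filtering with an infinite number of constraints," arXiv:2604.15477, 2026.

[7] K. Ghorbal and A. Sogokon, "Characterizing positively invariant sets: Inductive and topological methods," arXiv:2009.09797, 2020.

[8] P. Glotfelter, J. Cortés, and M. Egerstedt, "Nonsmooth barrier functions with applications to multi-robot systems," *IEEE Control Syst. Lett.*, vol. 1, no. 2, pp. 310–315, 2017.

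[9] R. Konda, A. D. Ames, and S. Coogan, "Characterizing safety: Minimal control barrier functions from scalar comparison systems," *IEEE Control Syst. Lett.*, vol. 5, no. 2, pp. 523–528, 2021.
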